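# THE EXACT RATE OF CONVERGENCE OF BAYES ERROR PROBABILITY ESTIMATES IN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an iid. sample of size $n$ from a pair $(X,\theta)$ with values in $[0,1]^d\times\{-1,1\}$, and let $R^*$ be the Bayes error probability. For non-atomic $X$, Bai proved that the deleted $k$-NN estimate converges exponentially fast, but its limit only brackets $R^*$. Here we determine how accurately $R^*$ itself can be estimated. Suppose that $m(x)=E(\theta\mid X=x)$ is Hölder of order $\beta$ and that $P(|m(X)|\le t)\le At^\alpha$ with a sufficiently large constant $A$, the law of $X$ being otherwise arbitrary. Then the minimax mean absolute error has the exact order

$$n^{-1/2}+\big(n(\log n)^{1+d/\beta}\big)^{-(1+\alpha)\beta/((2+\alpha)\beta+d)}.$$

For each integer $b\ge1$, a single estimate attains this order for all $\alpha\ge0$ and all $\beta\in[1/b,b]$, and converges exponentially fast to $R^*$ under every distribution. The proof also closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny for the $L_1$ norm of a bounded Hölder function in white noise.

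## § 1. Introduction

Let $(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent copies of a pair $(X,\theta)$ with values in $[0,1]^d\times\{-1,1\}$. Write $Q$ for the law of $X$, $m(x)=E(\theta\mid X=x)$ and $g(x)=\operatorname{sgn}m(x)$, where $\operatorname{sgn}0=1$. The least error probability of any discrimination rule is

$$R^*=P(\theta\ne g(X))=\tfrac12\big(1-E|m(X)|\big).\tag{1}$$

Wagner [1] studied the deleted estimate, which is the proportion of sample points misclassified by their nearest neighbors. For non-atomic $Q$ and fixed $k$, Bai [2] showed that its $k$-NN version deviates from its limit with exponentially small probability. Such limits give bounds on $R^*$ (Cover and Hart [3]), and this is a principal reason for estimating them; see [4], [5] and the comparison in [6]. However, as Remark 1 of [2] shows, the limit is the mean of a polynomial in $m(X)$, whereas (1) involves $|m(X)|$.

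This leaves the question of how well $R^*$ itself can be known. No rate holds for all distributions [7], so we use the customary smoothness and margin conditions. Let $\|\cdot\|$ be the maximum norm. For $\beta,H>0$, $\alpha\ge0$ and $A\ge1$, let $\mathcal P=\mathcal P(\beta,H,\alpha,A)$ consist of the distributions having a version $m:[0,1]^d\to[-1,1]$ with the following two properties. For every $x$ there is a polynomial $P_x$ of degree less than $\beta$ such that

$$|m(x')-P_x(x')|\le H\|x'-x\|^\beta\quad\text{for all }x'\in[0,1]^d,\tag{2}$$

and

$$P(|m(X)|\le t)\le At^\alpha\quad\text{for all }t>0.\tag{3}$$

Condition (3) is void when $\alpha=0$. The law $Q$ may be singular or have atoms. Put

$$\rho_n=\big(n(\log n)^{1+d/\beta}\big)^{-1/(2+\alpha+d/\beta)},\qquad r_n=n^{-1/2}+\rho_n^{1+\alpha}.\tag{4}$$

**Theorem 1.** *Fix integers $d,b\ge1$. There is an estimate $T_n$, depending only on the sample and on $d,b$, with the following properties.*

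(i) *For every distribution of $(X,\theta)$ and every $\varepsilon>0$, we have $P(|T_n-R^*|\ge\varepsilon)\le2e^{-n\varepsilon^2}$ for all sufficiently large $n$.*

(ii) *If $1/b\le\beta\le b$, then $\sup_{\mathcal P}E|T_n-R^*|\le Cr_n$ for $n\ge2$, with $C$ independent of $n$.*

(iii) *If moreover $\alpha\beta\ge d$, then $\sqrt n\,(T_n-R^*)\to N(0,R^*(1-R^*))$ in law under every distribution in $\mathcal P$.*

**Theorem 2.** *For all $d\ge1$, $\beta,H>0$ and $\alpha\ge0$ there are $A_0\ge1$ and $c>0$ such that, for $A\ge A_0$ and all large $n$, every estimate $T$ satisfies*

$$\sup_{\mathcal P}E|T-R^*|\ge cr_n.$$

*This holds even if $T$ may depend on $Q$. When $\alpha=0$, one may take $A_0=1$ and restrict $Q$ to be uniform.*

Thus these classes permit estimation at the rate $n^{-1/2}$ exactly when $\alpha\beta\ge d$. Without a margin condition, the exact rate is

$$\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.\tag{5}$$

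For closely related classes, Audibert and Tsybakov [8] showed that the minimax excess error of a discrimination rule is $n^{-(1+\alpha)\beta/((2+\alpha)\beta+d)}$. Testing such a rule on held-out data estimates $R^*$ to that order plus $n^{-1/2}$. In (4) the sample size is multiplied by $(\log n)^{1+d/\beta}$.

The closest earlier work concerns $\int|f|$ in Gaussian white noise. On Hölder balls, Lepski, Nemirovski and Spokoiny [9] obtained the upper bound $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee [10] proved that this upper bound is exact on Nikolskii–Besov balls with finite integrability index. Exact results for normal means and for finite alphabets are in [11] and [12]. To my knowledge the Hölder case has remained open. Its answer is (5) with $d=1$ (Remark 1), which is strictly faster than the upper bound of [9].

The methods of [9] and [10] apply an approximation of $|x|$ to local averages of a single bandwidth. The bias of those averages must then be as small as the desired accuracy. Our main step, Lemma 2, tolerates a bias larger by a factor of order $\log n$. It removes this bias using a sequence of ever smaller neighborhoods, where labels from the smaller neighborhoods are allowed to enter only to lower degrees.

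Several other ingredients are borrowed. The preliminary test, polynomial approximation and moment-matching priors follow [9]–[12]. Products of factors of unequal resolution were used for smooth functionals by Robins et al. [13]. The bases in Lemma 1 are the barycentric spanners of [14], and the final selection is Lepski's method in the interval form of [15]. As in [2], we condition on the design and bound the number of times each label is used.

## § 2. Some Lemmas

Fix $b$ and $d$. Let $e(x)\in R^p$ be the vector of all monomials in $d$ variables of degree less than $b$. Put

$$p_1=2p(p+2),\qquad M=2^{2bd+1}\ge8,\qquad L=\log n.$$

Let $D$ be the largest integer such that

$$M^{11D}\le n^{1/(5bd)}.\tag{6}$$

Then $D\asymp L$ and $D\le L$. Put $\delta=e^{-D/4}$ and $B=M^{5D}$. Let $\mathcal K$ be the set of powers of two in $[M^{2D},n]$. For $k\in\mathcal K$ and $0\le j<D$, define

$$k_j=kM^{-j},\qquad a_k=\sqrt{12pL/k},\qquad \varepsilon_k=200a_k/D\asymp(kL)^{-1/2}.\tag{7}$$

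The $k_j$ are integers. Throughout, $n$ is large, and constants may depend on $b,d$ and the parameters of $\mathcal P$.

Write $\tilde P,\tilde E$ for probability and expectation given $X^{(n)}=(X_1,\dots,X_n)$, and put $m_i=m(X_i)$, $g_i=g(X_i)$. About the labels, this section uses only that they are conditionally independent, with

$$\tilde E\theta_i=m_i\in[-1,1],\qquad \tilde Ee^{\lambda(\theta_i-m_i)}\le e^{\lambda^2/2}\quad(\lambda\in R).\tag{8}$$

We first construct substitutes for repeated observations at $X_i$. For an integer $v\ge0$, partition $[0,1]^d$ into $2^{vd}$ dyadic cubes. In each cube, consider the vectors $e(X_l)$ of the sample points lying there. Choose from them a basis of their span having maximal volume, with ties broken by indices. The indices chosen form the first *layer of order $v$* of that cube. Remove them and repeat until no index remains. Each layer has between $1$ and $p$ members. Let $N_v(i)$ be the number of layers preceding that of $i$ in its cube.

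If $\Gamma$ is one of these preceding layers, then

$$e(X_i)=\sum_{l\in\Gamma}c_le(X_l),\qquad |c_l|\le1,$$

because replacing $e(X_l)$ by $e(X_i)$ multiplies the volume by $|c_l|$. Call $\xi=\sum_{l\in\Gamma}c_l\theta_l$ a *proxy of order $v$ for $i$*. When $b=1$, it is just the label of a neighbor in the same cube. By (8),

$$\tilde Ee^{\lambda(\xi-\tilde E\xi)}\le e^{p\lambda^2/2},\tag{9}$$

and in particular its conditional variance is at most $p$. If (2) holds with $\beta\le b$, then $\sum c_lP_{X_i}(X_l)=P_{X_i}(X_i)=m_i$, so

$$|\tilde E\xi-m_i|\le pH2^{-v\beta}.\tag{10}$$

Given an integer $u\ge0$, say that $k\in\mathcal K$ is *available* to $i$ if $N_{u+2bj}(i)\ge(p+2)k_j$ for all $0\le j<D$.

**Lemma 1.** *Fix $X^{(n)}$, $u$ and $k\in\mathcal K$.*

(a) *There are at most $p_1k2^{ud}$ indices to which $k$ is not available.*

(b) *For every other index $i$ one can choose $2k$ proxies of order $u$, and $k_j$ proxies of order $u+2bj$ for each $1\le j<D$, all on pairwise disjoint layers. The choice depends only on $X^{(n)}$, and each label is used for at most $p_1k$ indices $i$.*

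*Proof.* For an integer $N$, at most $pN2^{vd}$ indices have $N_v(i)<N$. Hence the number in (a) is at most

$$\sum_{j\ge0}p(p+2)kM^{-j}2^{(u+2bj)d}=p_1k2^{ud}.$$

For (b), proceed from $j=D-1$ down to $j=0$. At stage $j$, use only the $(p+2)k_j$ layers of order $u+2bj$ immediately preceding that of $i$. The earlier stages have used at most $p\sum_{j'>j}k_{j'}\le pk_j$ labels. So at least $2k_j$ of these layers are untouched, which is enough.

A label can be used at stage $j$ only for indices in the $(p+2)k_j$ layers following its own. There are at most $p(p+2)k_j$ such indices, and summing over $j$ completes the proof. ∎

The next lemma estimates all powers of a number $\mu$ at the scale $\varepsilon_k$, although most observations may have a bias as large as $a_k$.

**Lemma 2.** *Let $k\in\mathcal K$, $a=a_k$ and $\varepsilon=\varepsilon_k$. Let $\xi_{jl}$ $(0\le j<D,\ 1\le l\le k_j)$ be independent real variables with variances at most $p$, such that*

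$$|E\xi_{jl}-\mu|\le4^{-j}a,\qquad|\mu|\le4a.\tag{11}$$

*Define*

$$\Pi(z,t)=\prod_{j,l}\Big(1+zt^{j+1}(1-t)\frac{\xi_{jl}}{k_j}\Big)=\sum_{r,s}\pi_{rs}z^rt^s,\qquad U_r=\sum_{s=0}^D\pi_{rs}.$$

*Then $U_r=0$ for $r>D$, and for every $r\ge0$,*

$$\Big|EU_r-\frac{\mu^r}{r!}\Big|\le2e^{-D/3}(\varepsilon/2)^r,\qquad (EU_r^2)^{1/2}\le M^{2D}(\varepsilon/2)^r.\tag{12}$$

*Proof.* Every factor $z$ is accompanied by a factor $t$, which gives the first assertion. Write $w_j=t^{j+1}(1-t)$ and $\mu_j=k_j^{-1}\sum_lE\xi_{jl}$. Throughout the proof, $z$ is complex with $|z|=2/\varepsilon=D/(100a)$.

Consider the entire function

$$G(z,t)=\exp(z\mu t^{D+1})\,E\Pi(z,t).$$

It has the same Taylor coefficients in $t$ as $E\Pi$ up to degree $D$, and $G(z,1)=e^{z\mu}$. We use independence, the inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$, the identity $t^{D+1}+\sum_{j<D}w_j=t$, and $|E\xi_{jl}|\le5a$. They give

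$$\log|G(z,t)|\le\operatorname{Re}\Big(z\mu t+z\sum_jw_j(\mu_j-\mu)\Big)+\frac{25a^2|z|^2}{2}\sum_j\frac{|w_j|^2}{k_j}.$$

Let $|t|=2$, so that $|w_j|\le6\cdot2^j$. By (11), the first term is at most $|z|(8a+12a)=D/5$. Since $k\ge M^{2D}$, we have $\sum_j4^j/k_j\le(4/M)^D\le2^{-D}$. The second term is therefore at most $0.045D^22^{-D}<\log2$. Thus $|G|\le2e^{D/5}$, and Cauchy's inequality in $t$ gives

$$\Big|e^{z\mu}-\sum_rz^rEU_r\Big|\le2e^{D/5}\sum_{s>D}2^{-s}\le2e^{-D/3}.$$

Cauchy's inequality in $z$ now proves the first bound in (12).

Next let $|t|=1/M$. Then $|w_j|\le2M^{-j-1}$, so $\sum_j|w_j|\le1$ and $\sum_j|w_j|^2/k_j\le1/k$. From $E|1+y\xi|^2\le\exp(2|y||E\xi|+|y|^2E\xi^2)$ we get

$$E|\Pi(z,t)|^2\le\exp\Big(10a|z|+\frac{|z|^2(p+25a^2)}k\Big)\le e^D,$$

where we used $ka^2\ge pD$ and $k\ge D$. By Cauchy's formula and Minkowski's inequality,

$$(E\pi_{rs}^2)^{1/2}\le e^{D/2}M^s(\varepsilon/2)^r.$$

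Sum over $s\le D$ and note that $2e^{D/2}M^D\le M^{2D}$. ∎

Fix an even probability density $\varphi$ in the Schwartz class whose Fourier transform vanishes outside $[-1,1]$. For example, normalize the square of the inverse transform of a real, even, smooth function supported in $[-1/2,1/2]$. With $Z$ distributed according to $\varphi$, put

$$f^+(x)=E|x+Z|,\qquad f^-(x)=xE\operatorname{sgn}(x+Z).$$

By symmetry and the rapid decay of $\varphi$, for every $\gamma>0$,

$$f^-(x)\le|x|\le f^+(x),\qquad f^+(x)-f^-(x)=E\big(|Z|;|Z|>|x|\big)\le C_\gamma(1+|x|)^{-\gamma}.\tag{13}$$

The second derivatives of $f^+$ and $f^-$ are $2\varphi$ and $4\varphi+2x\varphi'$. Both have bounded Fourier transforms supported in $[-1,1]$. Hence $f^\pm$ are entire, and $|(f^\pm)^{(r)}(0)|\le C_0$ for all $r\ge0$.

In the notation of Lemma 2, let $F^\pm$ be the sum

$$\sum_{r=0}^D(f^\pm)^{(r)}(0)\,\varepsilon^{1-r}U_r\tag{14}$$

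truncated to the interval $[-\varepsilon B,\varepsilon B]$.

**Lemma 3.** *Under the conditions of Lemma 2, for large $n$,*

$$|EF^\pm-\varepsilon f^\pm(\mu/\varepsilon)|\le\delta\varepsilon.$$

*Proof.* Sum (12) over all $r\ge0$. The mean of (14) differs from $\varepsilon f^\pm(\mu/\varepsilon)$ by at most $4C_0\varepsilon e^{-D/3}$, and its second moment is at most $4C_0^2\varepsilon^2M^{4D}$. Truncation changes the mean by at most the second moment divided by $\varepsilon B$. Finally, $4C_0e^{-D/3}+4C_0^2M^{-D}\le\delta$ for large $D$. ∎

The following inequality takes the place of the splitting lemma in [2].

**Lemma 4** (Finner [16]). *Let $Y_1,\dots,Y_N\ge0$ be functions of a finite family of independent variables. If each variable enters at most $r$ of the $Y_i$, then $E\prod_iY_i^{1/r}\le\prod_i(EY_i)^{1/r}$.*

For each $u\ge0$ and $K\in\mathcal K$ we now build an interval for the unobservable quantity

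$$S_n=\frac1n\sum_{i=1}^n\theta_ig_i.$$

Let $k(i)$ be the largest $k\le K$ available to $i$. If there is none, put $k(i)=0$ and $W_i^\pm=\pm|\theta_i|$.

If $k(i)=k>0$, take the proxies of Lemma 1(b). Let $\bar\xi_i$ be the average of the first $k$ proxies of order $u$. Use the remaining proxies as the $\xi_{jl}$, with order $u+2bj$ corresponding to $j$, and form $F_i^\pm$. Let $\chi_i$ be the indicator of $\{|\bar\xi_i|\le2a_k\}$, and put

$$W_i^\pm=\begin{cases}\theta_i\operatorname{sgn}\bar\xi_i,&\chi_i=0,\\ F_i^\pm\pm3\delta\varepsilon_k,&\chi_i=1.\end{cases}$$

Thus a clear vote of the neighbors is scored as in the deleted estimate, and a close vote is replaced by (14). Define

$$I(u,K)=\Big[\frac1n\sum_iW_i^--\kappa,\ \frac1n\sum_iW_i^++\kappa\Big],\qquad\kappa=\frac{M^{11D}\sqrt K}{n}.$$

Let $\Lambda(u,K)$ be the right endpoint minus the left endpoint. The interval is empty if $\Lambda<0$. Call $(u,K)$ *valid* if

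$$pH2^{-u\beta}\le a_K.\tag{15}$$

**Lemma 5.** *Assume (2) with $1/b\le\beta\le b$, and let $(u,K)$ be valid. For large $n$ and every $X^{(n)}$,*

$$\tilde P\big(S_n\notin I(u,K)\big)\le n^{-4}.\tag{16}$$

*Moreover, for each fixed $\alpha\ge0$,*

$$\tilde E\Lambda(u,K)\le\frac{C\varepsilon_K}n\sum_{i=1}^n\Big(1+\frac{|m_i|}{\varepsilon_K}\Big)^{-\alpha-1}+\frac{C(K\varepsilon_K+M^{2D})2^{ud}}n+3\kappa.\tag{17}$$

*Proof.* Let $k(i)=k>0$. By (10), (15), $a_K\le a_k$ and $b\beta\ge1$, the proxies of order $u+2bj$ have bias at most $4^{-j}a_k$. So Lemma 3 applies with $\mu=m_i$ to every index in

$$\mathcal A_k=\{i:k(i)=k,\ |m_i|\le4a_k\}.$$

Also, by (7) and (9),

$$\tilde P(|\bar\xi_i-m_i|>2a_k)\le2e^{-ka_k^2/(2p)}=2n^{-6}.\tag{18}$$

Suppose that none of the events in (18) occurs. Then $\chi_i=0$ implies $\operatorname{sgn}\bar\xi_i=g_i$, and $\chi_i=1$ implies $i\in\mathcal A_{k(i)}$. Therefore

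$$\sum_i(\theta_ig_i-W_i^+)\le\sum_{k\in\mathcal K,\,k\le K}(V_k+V_k'),\tag{19}$$

where

$$V_k=\sum_{i\in\mathcal A_k}\chi_i\big(g_i(\theta_i-m_i)-\delta\varepsilon_k\big),\qquad V_k'=\sum_{i\in\mathcal A_k}\chi_iY_i,\qquad Y_i=|m_i|-F_i^+-2\delta\varepsilon_k.$$

To bound $V_k$, reveal the labels in increasing order of $N_u(i)$. Then $\chi_i$ is known before $\theta_i$ is revealed. Successive use of (8) with $\lambda=\pm\delta\varepsilon_k$ gives

$$\tilde E\exp(\delta\varepsilon_kV_k)\le1.\tag{20}$$

For $V_k'$, Lemma 3 and (13) give $\tilde EY_i\le-\delta\varepsilon_k$. Also $|Y_i|\le2\varepsilon_kB$, since $|m_i|\le D\varepsilon_k/50$. Take $\lambda=\delta/(4\varepsilon_kB^2)$. As $e^y\le1+y+y^2$ for $|y|\le1$,

$$\tilde Ee^{\lambda Y_i}\le1-\lambda\delta\varepsilon_k+4\lambda^2\varepsilon_k^2B^2=1.$$

The variables $\chi_i$ and $Y_i$ use disjoint labels, so $\tilde Ee^{\lambda\chi_iY_i}\le1$ as well. Lemmas 1(b) and 4 yield

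$$\tilde E\exp\big(\lambda V_k'/(p_1k)\big)\le1.\tag{21}$$

By (20), (21) and Markov's inequality, except with probability $2n^{-6}$,

$$V_k+V_k'\le\frac{6L}\delta\Big(\frac1{\varepsilon_k}+4p_1k\varepsilon_kB^2\Big)\le CL^{3/2}e^{D/4}M^{10D}\sqrt k.$$

For large $n$, the sum of these bounds over the powers of two $k\le K$ is at most $n\kappa$. The same argument, with $f^-$ in place of $f^+$, bounds $\sum_i(W_i^--\theta_ig_i)$. The total exceptional probability is at most $2n^{-5}+4(1+\log_2n)n^{-6}\le n^{-4}$. This proves (16).

We turn to (17). For $i\in\mathcal A_k$, the independence of $\chi_i$ and $F_i^\pm$, Lemma 3 and (13) give

$$\tilde E(W_i^+-W_i^-)\le\varepsilon_k(f^+-f^-)(m_i/\varepsilon_k)+8\delta\varepsilon_k\le C\varepsilon_k(1+|m_i|/\varepsilon_k)^{-\alpha-1}.$$

The last step uses $|m_i|/\varepsilon_k\le D/50$ and $\delta=e^{-D/4}$. The indices in $\mathcal A_K$ thus give the first term of (17).

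If $k(i)=k<K$, then $2k$ is not available to $i$. By Lemma 1(a), the sets $\mathcal A_k$ with $k<K$ contribute to $\sum_i\tilde E(W_i^+-W_i^-)$ at most

$$C2^{ud}\sum_{k\in\mathcal K,\,k<K}k\varepsilon_k\le C'2^{ud}K\varepsilon_K.$$

At most $p_1M^{2D}2^{ud}$ indices have $k(i)=0$, and each contributes at most $4$. Every remaining index has $|m_i|>4a_{k(i)}$, and by (18) it contributes at most $16n^{-6}\varepsilon_{k(i)}B\le\kappa$. This proves (17). ∎

The last lemma supplies the priors for Theorem 2. Because of (3), they have to stay away from zero.

**Lemma 6.** *For each integer $\ell\ge1$ there are two probability laws on $\{\tau:1/(60\ell)\le|\tau|\le2\}$ whose moments agree up to order $2\ell$, and whose values of $E|\tau|$ differ by at least $1/(30\ell)$.*

*Proof.* Let $\Phi(x)=\sum_{|r|<\ell}(1-|r|/\ell)e^{2irx}\ge0$ be Fejér's kernel. For $0\le j<4\ell$, put

$$x_j=\frac{j\pi}{4\ell},\qquad\nu_j=\frac{(-1)^j\Phi(x_j)}{4\ell},\qquad\hat\nu(r)=\sum_j\nu_je^{2irx_j}.$$

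Summing roots of unity shows that $\sum|\nu_j|=1$ and that $\hat\nu(r)\ge0$ for all integers $r$. It also shows that $\hat\nu(r)=0$ for $|r|\le\ell$, and $\hat\nu(\pm r)=1-|r-2\ell|/\ell$ for $\ell<r<3\ell$. From

$$|\sin x|=-\frac2\pi\sum_{r=-\infty}^{\infty}\frac{e^{2irx}}{4r^2-1}$$

we obtain $\sum_j\nu_j\sin x_j\le-1/(9\pi\ell)$.

Draw $j$ with probabilities $2|\nu_j|$, from the even indices for the first law and from the odd indices for the second. Take $\pm\sin x_j$ with a fair random sign. Odd moments vanish, and even moments agree up to order $2\ell$ because $\hat\nu(r)=0$ for $|r|\le\ell$. The absolute means differ by at least $2/(9\pi\ell)>1/(15\ell)$. Each value is either zero or at least $1/(2\ell)$ in modulus. Translating both laws by $1/(60\ell)$ proves the lemma. ∎

## § 3. The Proof of the Main Results

**Definition of $T_n$.** Let $v$ be the largest integer with $2^{vd}\le\sqrt n$. Summing over the dyadic cubes $\Delta$ of side $2^{-v}$, put

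$$\bar S_n=\frac1n\sum_\Delta\Big|\sum_{i:X_i\in\Delta}\theta_i\Big|,\qquad I_0=[\bar S_n-1/L,\ \bar S_n+1/L].$$

Form a list of intervals beginning with $I_0$. Continue it with all $I(u,K)$, $D\le u\le\log_2n$, $K\in\mathcal K$, in increasing order of

$$\sigma(u,K)=u^{-1}\log_2(1/a_K),$$

with ties broken in any fixed way. Take the longest initial part of the list whose intersection is nonempty, and let $\hat S_n$ be the midpoint of that intersection. Set

$$T_n=\tfrac12(1-\hat S_n).$$

For the finitely many $n$ with $D=0$, set $T_n=0$. The definition does not involve $\beta,H,\alpha,A$ or $Q$.

**Proof of Theorem 1.** Changing one observation changes $\bar S_n$ by at most $2/n$. McDiarmid's inequality [17] gives

$$P(|\bar S_n-E\bar S_n|\ge x)\le2e^{-nx^2/2}.\tag{22}$$

Let $m^{(v)}(X)$ be the conditional mean of $m(X)$ given the cube containing $X$. The variable $n^{-1}\sum_{X_i\in\Delta}\theta_i$ has variance at most $Q(\Delta)/n$. By the Cauchy–Schwarz inequality,

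$$\big|E\bar S_n-E|m(X)|\big|\le n^{-1/4}+E|m(X)-m^{(v)}(X)|.\tag{23}$$

The right side tends to zero by martingale convergence. Since $\hat S_n\in I_0$ always, (1) and (22) prove (i).

Now let the distribution belong to $\mathcal P$, with $1/b\le\beta\le b$. Each $P_x$ is bounded by $1+H$ on the unit cube, so its gradient there is bounded by a constant. Hence

$$|m(x')-m(x)|\le C\|x'-x\|^{\min(\beta,1)}.\tag{24}$$

Thus (23) is bounded by a negative power of $n$, uniformly over $\mathcal P$. Inequality (22) also holds for $S_n$, whose mean is $E|m(X)|$. It follows that $P(S_n\notin I_0)\le n^{-4}$ for large $n$.

Put $q=d/\beta\in[1/b,bd]$, and suppose first that $\alpha\le q$. By (4),

$$\frac1n=L^{1+q}\rho_n^{2+\alpha+q},\qquad\rho_n\le n^{-1/(4bd)},\qquad\rho_n^q\le n^{-1/(4b)}.\tag{25}$$

Let $h=\max(0,\log_2(pH))$. Every listed pair with $\sigma(u,K)\le\beta-h/D$ is valid, because $u\ge D$ gives $\log_2(1/a_K)+h\le u\beta$.

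Choose a power of two $K_0\asymp1/(L\rho_n^2)$. Then $\varepsilon_{K_0}\asymp\rho_n$ and $a_{K_0}\asymp L\rho_n$. Put

$$u_0=\Big\lceil\frac{\log_2(1/a_{K_0})}{\beta-h/D}\Big\rceil.$$

Since $\log(1/a_{K_0})=O(D)$, we have $u_0=\beta^{-1}\log_2(1/a_{K_0})+O(1)$, and so

$$2^{u_0d}\asymp(L\rho_n)^{-q}.\tag{26}$$

By (6), (25) and (26), for large $n$ we have $M^{2D}\le K_0\le n$ and $M^D\le2^{u_0d}\le n$. Hence $(u_0,K_0)$ is in the list. This pair and all earlier pairs are valid.

Let $\mathcal E$ be the event that every listed interval up to and including $I(u_0,K_0)$ contains $S_n$. There are $O(L^2)$ intervals, so (16) gives $P(\mathcal E^c)\le n^{-3}$. On $\mathcal E$, both $S_n$ and $\hat S_n$ belong to $I(u_0,K_0)$. We always have $|\hat S_n-S_n|\le3$ and, by the truncation in (14), $|\Lambda|\le\sqrt n$. Therefore

$$E|\hat S_n-S_n|\le E\Lambda(u_0,K_0)+n^{-2}.\tag{27}$$

We estimate the terms of (17). Splitting the range of $|m(X)|/\varepsilon$ dyadically and using (3) gives

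$$E(1+|m(X)|/\varepsilon)^{-\alpha-1}\le C\varepsilon^\alpha.$$

So the first term has mean $O(\rho_n^{1+\alpha})$. For the others, (6), (25) and (26) give

$$\frac{K_0\varepsilon_{K_0}2^{u_0d}}n\asymp\rho_n^{1+\alpha},$$

$$\frac{M^{2D}2^{u_0d}}n\le Cn^{1/(5bd)}L\rho_n^{2+\alpha}=o(\rho_n^{1+\alpha}),$$

$$\kappa\le Cn^{1/(5bd)}L^{q+1/2}\rho_n^{1+\alpha+q}=o(\rho_n^{1+\alpha}).$$

Consequently

$$\sup_{\mathcal P}E|\hat S_n-S_n|\le C\rho_n^{1+\alpha}\qquad(\alpha\le q).\tag{28}$$

If $\alpha\ge q$, then (3) also holds with exponent $q$, and (28) gives

$$\sup_{\mathcal P}E|\hat S_n-S_n|\le C(nL^{1+q})^{-1/2}=o(n^{-1/2}).\tag{29}$$

Finally, $n(1-S_n)/2$ counts the sample points misclassified by $g$, and so is binomial with parameters $n$ and $R^*$. Assertions (ii) and (iii) follow from (28) and (29). ∎

**Proof of Theorem 2.** Fix a smooth function $m_0$ on the unit cube such that $0\le m_0\le t_0$, $m_0=0$ on $\{x_1\le1/2\}$, and $m_0=t_0$ on $\{x_1\ge3/4\}$. Take $t_0\in(0,1/4]$ so small that $m_0$ satisfies (2) with constant $H/2$. Put $A_0=t_0^{-\alpha}$.

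First let $Q$ be uniform on $\{x_1\ge3/4\}$ if $\alpha>0$, and uniform on the whole cube if $\alpha=0$. The functions $m_0$ and $(1+n^{-1/2})m_0$ give two members of $\mathcal P$. Their Bayes errors differ by a constant multiple of $n^{-1/2}$, and the Kullback–Leibler divergence between the two samples is bounded. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$.

It remains to obtain $c\rho_n^{1+\alpha}$. Put $\ell=\lceil\log n\rceil$ and $q=d/\beta$. Fix a smooth function $0\le\psi\le1$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For an integer $s$, divide $[0,1/2]^d$ into $N=s^d$ equal cubes. Let $\psi_1,\dots,\psi_N$ be the copies of $\psi$ scaled to these cubes, and put

$$a=c_1s^{-\beta},\qquad m_\tau=m_0+a\sum_{j=1}^N\tau_j\psi_j,\qquad\frac1{60\ell}\le|\tau_j|\le2.$$

The derivatives of $m_\tau-m_0$ of any fixed order $r$ are $O(c_1s^{r-\beta})$. Hence, for a small constant $c_1$, we have $|m_\tau|\le1$, and (2) holds by Taylor's formula.

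If $\alpha=0$, let $Q$ be uniform and put $w=2^{-d}$. If $\alpha>0$, put $w=(a/(60\ell))^\alpha$. In this case let $Q$ spread mass $w/N$ uniformly on each set $\{\psi_j=1\}$, and mass $1-w$ uniformly on $\{x_1\ge3/4\}$. For $t<t_0$, the probability in (3) is then zero if $t<a/(60\ell)$, and at most $w\le t^\alpha$ otherwise. For $t\ge t_0$, it is at most $A_0t^\alpha$. In both cases all these distributions belong to $\mathcal P$ and share the same $Q$, and each small cube has mass $w/N$.

Choose the least $s$ for which

$$na^2w/N\le\ell/50.\tag{30}$$

Then the two sides of (30) have the same order. Since $N\asymp a^{-q}$ and $w\asymp(a/\ell)^\alpha$, it follows that

$$a/\ell\asymp\rho_n,\qquad N/\ell^2\to\infty,\qquad N\le n\ \text{ for large }n.\tag{31}$$

Consider the two priors under which the $\tau_j$ are iid. with the laws of Lemma 6. By (1),

$$R^*=\text{const}-\frac{wa\bar\psi}{2N}\sum_j|\tau_j|,$$

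where $\bar\psi\in[2^{-d},1]$ is the $Q$-average of $\psi_j$ over its cube. The two prior means of $R^*$ differ by some $\omega\ge c\,wa/\ell\asymp\rho_n^{1+\alpha}$. The prior standard deviations are at most $wa/\sqrt N$, which is $o(\omega)$ by (31).

We show that the two mixture laws of the sample are close. Given $X^{(n)}$, the label vectors of different small cubes are independent under each mixture. The labels outside these cubes are independent of them and have the same law under both. Let $J$ be the set of sample indices in the $j$-th cube. Relative to the uniform law on $\{-1,1\}^J$, its labels have the density

$$E_\tau\prod_{l\in J}\big(1+a\tau\psi_j(X_l)\theta_l\big)=\sum_{\Gamma\subset J}a^{|\Gamma|}E\tau^{|\Gamma|}\prod_{l\in\Gamma}\psi_j(X_l)\theta_l.$$

The products $\prod_{l\in\Gamma}\theta_l$ are orthonormal. The moments of order $r$ agree for $r\le2\ell$, and otherwise differ by at most $2^{r+1}$. The squared total variation distance for this cube is therefore at most $\sum_{r>2\ell}\binom{|J|}r(4a^2)^r$. By (30) and $r!\ge(r/e)^r$, its mean over $X^{(n)}$ is at most

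$$\sum_{r>2\ell}\frac{(4na^2w/N)^r}{r!}\le\sum_{r>2\ell}e^{-2r}\le n^{-4}.\tag{32}$$

So the total variation distance between the two mixtures is at most $Nn^{-2}\to0$.

Given an estimate $T$, test between the priors by choosing the prior mean of $R^*$ nearer to $T$. The two error probabilities sum to at least $1-o(1)$. By Chebyshev's inequality, $R^*$ lies within $\omega/4$ of its prior mean with probability $1-o(1)$. Hence, under one of the priors, $|T-R^*|\ge\omega/4$ with probability at least $1/2-o(1)$. Theorem 2 is proved. ∎

**Remark 1.** Suppose that $dY=f\,dx+n^{-1/2}dW$ is observed on $[0,1]$, where $W$ is Brownian motion, $|f|\le1$, and $f$ satisfies (2) with given $\beta,H>0$. *The minimax mean absolute error for $\int|f|$ has the order (5) with $d=1$.*

For the upper bound, take $b\ge\max(\beta,1/\beta)$, $X_i=(i-1)/n$ and $\theta_i=n\{Y(i/n)-Y((i-1)/n)\}$. Then (8) holds with $m(x)=n\int_0^{1/n}f(x+y)\,dy$. This function satisfies (2) on $[0,1-1/n]$, as one sees by averaging the polynomials $P_{x+y}(\cdot+y)$ of $f$. So Lemma 5 applies. By (24) for $f$,

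$$E\Big|S_n-\int|f|\Big|\le n^{-1/2}+Cn^{-\min(\beta,1)},$$

which is of smaller order than (5). Take $(u_0,K_0)$ as above with $\alpha=0$, and use the average of the two endpoints of $I(u_0,K_0)$, truncated to $[0,1]$. The estimates following (27) are unchanged. The exceptional event in (16) contributes $O(1/n)$ by the Cauchy–Schwarz inequality, since $|\Lambda|\le\sqrt n+2n^{-1}\sum|\theta_i|$.

For the lower bound, take $f=m_\tau$ with $\alpha=0$. The small intervals have independent sufficient statistics $N(\tau_j\sqrt y,1)$, where $y=na^2\int\psi_j^2\le na^2w/N$. Let $\Delta_r$ be the difference of the $r$-th prior moments. By the Hermite expansion, the two mixture densities of one statistic relative to $N(0,1)$ have squared $L_2$ distance $\sum_ry^r\Delta_r^2/r!$. Thus (32) and the rest of the proof apply.

**Remark 2.** The estimate also adapts to a support of lower dimension. Let $1\le d'\le d$, and suppose that for every $v$ the support of $Q$ meets at most $C2^{vd'}$ dyadic cubes of side $2^{-v}$. Then Lemma 1(a) and (17) hold with $C2^{ud'}$ in place of $2^{ud}$. Taking $q=d'/\beta$ in the proof shows that the same $T_n$ satisfies (ii) and (iii) with $d'$ in place of $d$.

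**Remark 3.** Only two classes have been treated. For $\alpha>0$, condition (3) excludes mass on $\{m=0\}$, and Theorem 2 makes no assertion about the smaller class of designs with a density bounded away from zero. The constants in (6) and (7) were chosen for ease of proof, and no claim is made for moderate sample sizes.
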